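# Worst-case volume bounds and a density threshold for square sparse matrix bipartitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $n\times n$ sparse matrix has a balanced bipartitioning with communication volume at most $n+1$. We ask how far below this trivial bound one can always get, given only the number of nonzeros. Our results are for square matrices and large $n$.

For perfect balance, we prove that the largest optimal volume of a matrix with at most $dn$ nonzeros is $n-\Theta(n(\ln d/d)^{3/2})$. This holds for $2\le d\le cn^{2/3}(\ln n)^{1/3}$, where $c>0$ is a constant, and a bipartitioning with a saving of this order can be found in polynomial time. The sparsest matrices with optimal volume $n+1$ have $\Theta(n^{5/3}(\ln n)^{1/3})$ nonzeros.

For a fixed imbalance $0<\epsilon<1/2$, an optimal volume of at least $n$ requires quadratically many nonzeros. We show that the limiting density is exactly $\min\{4\epsilon/(1+\epsilon)^2,(1+\epsilon)/2\}$, which is about 11.3% for the customary value $\epsilon=0.03$.

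## 1 Introduction

When two processors multiply a sparse matrix by a vector, each receives about half of the nonzeros. They exchange one data word for every row or column that they share, and a partitioner tries to keep the number of such words small.

Exact branch-and-bound algorithms for this problem were developed by Pelt and Bisseling [1] and by Knigge and Bisseling [2], who also proved NP-completeness. In discussing initial upper bounds, the authors of [2] mention the trivial bound $\min(m,n)+1$ for an $m\times n$ matrix. They note that a square matrix of odd order with a single zero attains it, and that it tends to be poor for sparse matrices.

How sparse must a matrix be before the trivial bound is certain to be beaten, and by how much is it then beaten? To make this precise, identify an $n\times n$ matrix $A$ with its set of $N$ nonzeros. For an imbalance $0\le\epsilon<1$, a bipartitioning colors the nonzeros red and blue, using each color at most

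$$L=\big\lfloor(1+\epsilon)\lceil N/2\rceil\big\rfloor$$

times. Its *volume* is the number of *cut* rows and columns, those containing both colors. Let $V_\epsilon(A)$ be the minimum volume. For an integer $0\le s\le n/2$, define

$$f_\epsilon(n,s)=\min\{\,|A| : A \text{ is } n\times n,\ V_\epsilon(A)>n-s\,\},$$

with $\min\emptyset=\infty$. Thus any matrix with fewer than $f_\epsilon(n,s)$ nonzeros has optimal volume at most $n-s$. The function $f$ is nonincreasing in $s$ and nondecreasing in $\epsilon$. Throughout the paper we write

$$k=s+\lceil\ln n\rceil,\qquad t=n/k,\qquad \ell=\ln t. \tag{1}$$

We make two contributions, both for large $n$.

(i) For perfect balance, we prove that $f_0(n,s)=\Theta(nt^{2/3}\ln t)$ over the whole range $0\le s\le n/2$, with a polynomial-time algorithm for the volume guarantee.

(ii) For fixed $0<\epsilon<1/2$, we prove that $f_\epsilon(n,s)=\Theta(n^2/s)$ for $1\le s\le n/2$, and we determine the leading constant for $s=1$.

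For graphs, the corresponding extremal question is classical. Alon [3] showed that every sufficiently large $d$-regular graph on $n$ vertices has a bisection cutting at most $(d/4-\Omega(\sqrt d))n$ edges. By a result of Bollobás [4], random regular graphs admit no saving of larger order. For matrices under perfect balance, regular patterns turn out to be far from the worst case. Our examples are arrow matrices, with a few rows and columns much denser than the rest.

Matrix bipartitioning is an edge partitioning problem on a bipartite graph. Bourse, Lelarge and Vojnović [5] study random edge partitions and approximation algorithms. Papp, Anegg and Yzelman [6] prove inapproximability results that cover the matrix case. We know of no earlier work that determines the worst-case volume in terms of the number of nonzeros.

The closest combinatorial results concern large zero submatrices, or *bi-holes*. For large fixed $d$, a large matrix with at most $d$ nonzeros per row has a square zero submatrix of order $\Omega(n\ln d/d)$, and this is best possible. See Axenovich et al. [7] and the related work of Feige and Kogan [8]. We borrow two standard techniques from this area: an averaging argument going back to Kővári, Sós and Turán [9], and the union bounds used to construct dispersers [10]. The new part is the analysis of the load constraint, which produces the exponents $3/2$ and $5/3$.

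Section 2 shows that matrices with few nonzeros can be bipartitioned below the trivial bound. Section 3 constructs matching examples and derives the main theorems. Section 4 concludes with open questions.

## 2 Upper bounds on the volume

### 2.1 Preliminaries

A *line* is a row or a column. The *weight* $w(S)$ of a set $S$ of lines is the number of nonzeros lying in at least one of them. For a set $R$ of rows, $\Gamma(R)$ denotes the set of columns that have a nonzero in $R$. Every statement below also holds with rows and columns exchanged.

In this section $d=N/n$. We call a line *light* if it has at most $2d$ nonzeros, so at least $n/2$ rows are light. Every cut line contains a nonzero of the smaller color class, and hence every bipartitioning has volume at most $N$. In particular,

$$f_\epsilon(n,s)>n/2. \tag{2}$$

**Lemma 2.1.** *Suppose that $V_\epsilon(A)>n-s$. Then:*

- (P1) *$w(S)>L$ for every set $S$ of at least $n+s$ lines.*
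- (P2) *$w(R)+w(\Gamma(R)\setminus X)>L$ for every set $R$ of rows and set $X$ of columns with $|R|>|X|+s$.*
- (P3) *$w(\Gamma(R))>L$ for every set $R$ of more than $s$ rows. If $2L-N\ge n$, this also holds for $|R|=s$.*

*Proof.* If (P1) fails, color the nonzeros in $S$ red. Add red nonzeros one at a time until there are at least $N-L$, and color the rest blue. This bipartitioning is balanced and cuts at most $2n-|S|\le n-s$ lines.

If (P2) fails, start instead from the nonzeros in $R$ and in $\Gamma(R)\setminus X$, and add the further red nonzeros column by column. No row of $R$ is cut. Initially, each column outside $X$ is entirely red or has no red nonzero, so at most one such column becomes cut. The volume is at most $n-|R|+|X|+1\le n-s$.

For (P3), use the same construction with $X=\emptyset$, which starts from exactly $w(\Gamma(R))$ nonzeros. If $2L-N\ge n$, we can complete the last column without exceeding $L$, which saves one cut. ∎

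Weights are integers, so a weight larger than $L$ is also larger than $(1+\epsilon)N/2$.

The construction with $R=X=\emptyset$ gives the trivial bound $V_\epsilon(A)\le n+1$. If every line has exactly $d$ nonzeros, then $w(\Gamma(R))\le d^2|R|$, and it gives $V_0(A)\le n+1-\lfloor n/(2d)\rfloor$. For irregular matrices we need to limit the weight that a few columns can carry.

**Lemma 2.2.** *If $V_\epsilon(A)>n-s$, then every set $Z$ of columns with $|Z|+s+1\le n/2$ satisfies*

$$w(Z)<(1-\epsilon)N/2+2d(|Z|+s+1).$$

*Proof.* Apply (P2) to $Z$ and a set $R$ of $|Z|+s+1$ light rows. This gives $(1+\epsilon)N/2<2d|R|+N-w(Z)$. ∎

### 2.2 Positive imbalance

For $\epsilon>0$, these two lemmas already give a strong bound.

**Proposition 2.3.** *We have $f_\epsilon(n,s)>\epsilon n^2/(8(s+1))$.*

*Proof.* Suppose that $V_\epsilon(A)>n-s$ and $4d(s+1)\le\epsilon n/2$. By (2) we have $d>1/2$, so $(2d+1)(s+1)\le\epsilon n/2$. Choose a set $R$ of $s+1$ light rows. Then $|\Gamma(R)|+s+1\le\epsilon n/2$, and Lemma 2.2 gives

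$$w(\Gamma(R))<(1-\epsilon)N/2+\epsilon N=(1+\epsilon)N/2.$$

This contradicts (P3). ∎

### 2.3 Perfect balance

Now let $\epsilon=0$. We first outline the argument, ignoring constant factors.

In a matrix of large volume, we will find $h\approx dk/\ell$ columns that hold more than half of the nonzeros, and likewise $h$ rows. Outside these lines there can be only about $dh$ nonzeros. On the other hand, that remaining part must not contain a large zero submatrix, which forces it to have at least about $n^2\ell/h$ nonzeros. Together these estimates give $d^3\gtrsim t^2\ell^3$.

We begin with the bound on the remaining part.

**Lemma 2.4.** *Suppose that $V_0(A)>n-s$, $k\le z\le n/4$ and $\sigma\ge0$. Let $X$ be a set of at most $z$ columns and $Y$ a set of at most $z$ rows, each of weight at least $N/2-\sigma$. Then the number $E$ of nonzeros in neither $X$ nor $Y$ satisfies $E\le8(dz+\sigma)$.*

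*Proof.* Put $a=\lceil(n+s)/2\rceil$ and $\pi=a/(n-z)$. Since $a\le(n+z)/2$,

$$1/2\le\pi\le1/2+2z/n\le1.$$

Let $S$ consist of $a$ uniformly random rows outside $Y$ and, independently, $a$ uniformly random columns outside $X$.

A nonzero in both $X$ and $Y$ is never covered by $S$. A nonzero in exactly one of them is covered with probability at most $\pi$. Any other nonzero is covered with probability at most $2\pi-\pi^2$. Therefore

$$\mathbb E\,w(S)\le\pi\big(2N-w(X)-w(Y)\big)-\pi^2E\le N/2+2dz+2\sigma-E/4.$$

Choose $S$ with weight at most this expectation. By (P1), $w(S)>N/2$, and the bound follows. ∎

We will use the following sampling estimate twice.

**Lemma 2.5.** *Let $\Lambda$ be a set of at least $n/4+r$ rows, let $R$ be a uniformly random $r$-subset of $\Lambda$, and let $0\le\theta\le1/8$. A column with at most $\theta n$ nonzeros in $\Lambda$ lies outside $\Gamma(R)$ with probability at least $e^{-8\theta r}$.*

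*Proof.* Draw the rows one at a time. At least $n/4$ rows are available at each draw, so the probability is at least $(1-4\theta)^r\ge e^{-8\theta r}$. ∎

For the next two propositions, set $c_0=1/400$ and $h=c_0nt^{-1/3}$, and assume that

$$V_0(A)>n-s,\qquad d\le c_0t^{2/3}\ell,\qquad t\text{ is sufficiently large}. \tag{3}$$

Asymptotic notation refers to $t\to\infty$, uniformly in the other parameters. From (1) and (3) we have

$$n\ge t,\qquad \ell\le k,\qquad dk\le h\ell,\qquad k=o(h),\qquad h\ell=o(n).$$

**Proposition 2.6.** *Under (3), some set $X$ of at most $64h$ columns has weight at least $N/2-10dh\ell t^{1/8}$.*

*Proof.* Put $\theta=\ell/(64k)$, and let $X$ consist of the columns with at least $\theta n$ nonzeros. Then $|X|\le d/\theta\le64h$.

Fix a set $R_0$ of $k$ light rows and let $X_0=\Gamma(R_0)$. By Lemma 2.5, a random set of $k$ light rows misses each column outside $X$ with probability at least $t^{-1/8}$. Hence there is a set $R$ of $k$ light rows with

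$$w(X_0\setminus\Gamma(R))\ge t^{-1/8}\,w(X_0\setminus X).$$

The set $Z=X_0\cup\Gamma(R)$ satisfies $|Z|+k\le4dk+k\le5h\ell$. Lemma 2.2 and (P3) give

$$w(X_0\setminus\Gamma(R))=w(Z)-w(\Gamma(R))<10dh\ell.$$

Thus $w(X_0\setminus X)<10dh\ell t^{1/8}$. Since $w(X_0)>N/2$ by (P3), the claim follows. ∎

The error term here is too large to give the correct order of magnitude. We can remove it by adding a few columns.

**Proposition 2.7.** *Under (3), some set $X_1$ of at most $65h$ columns has weight greater than $N/2$.*

*Proof.* Take $X$ from Proposition 2.6, and a set $Y$ of rows from its transposed version. By Lemma 2.4, there are $E=O(dh\ell t^{1/8})$ nonzeros outside these lines.

Among the rows outside $Y$, let $R_1$ consist of the $k$ with the fewest nonzeros outside $X$. The total number of such nonzeros in $R_1$ is at most

$$2kE/n=O(h^2\ell^2t^{1/8}/n)=O(h\ell^2t^{-5/24})=o(h).$$

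So $X_1=\Gamma(R_1)$ has at most $65h$ columns. Its weight exceeds $N/2$ by (P3). ∎

This brings us to the main result of the section.

**Theorem 2.8.** *There is a constant $c_1>0$ such that, for large $n$ and $0\le s\le n/2$, every $n\times n$ matrix with at most $c_1nt^{2/3}\ln t$ nonzeros satisfies $V_0(A)\le n-s$.*

*Proof.* For bounded $t$ this follows from (2) by taking $c_1$ small. It remains to derive a contradiction from (3).

Take $X_1$ from Proposition 2.7, and a set $Y_1$ of rows from its transposed version. Lemma 2.4, now with $\sigma=0$, shows that at most $520dh$ nonzeros lie outside these lines.

Put $\theta=8320dh/n^2$, which is $o(1)$. At most $n/16$ columns outside $X_1$ have more than $\theta n$ nonzeros outside $Y_1$. Let $Z$ consist of these columns together with $X_1$. Then $|Z|+k\le n/8$, so Lemma 2.2 gives $w(Z)<3N/4$.

Apply Lemma 2.5 to the light rows outside $Y_1$, with $r=|X_1|+k\le66h$. We have

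$$8\theta r\le8\cdot8320\cdot66\,\frac{dh^2}{n^2}\le4.4\cdot10^6\,c_0^3\,\ell\le\ell/8.$$

Each column outside $Z$ is therefore missed with probability at least $t^{-1/8}$. Hence some set $R$ of $r$ light rows misses columns outside $X_1$ of total weight at least $t^{-1/8}N/4$. For large $t$,

$$w(R)\le2dr\le132c_0t^{-1/3}N<t^{-1/8}N/4.$$

Consequently $w(R)+w(\Gamma(R)\setminus X_1)<N-w(X_1)<N/2$, which contradicts (P2). ∎

### 2.4 Finding the bipartitioning

**Proposition 2.9.** *Given $A$ and $s$ as in Theorem 2.8, a perfectly balanced bipartitioning of volume at most $n-s$ can be computed in deterministic polynomial time.*

*Proof.* For bounded $t$, the choice of $c_1$ gives $N\le n/2$, so any balanced bipartitioning will do.

For large $t$, the proof uses the assumption $V_0(A)>n-s$ only through a bounded number of instances of (P1)–(P3). The sets in these instances are defined by counting and sorting, or by averaging. The averaging occurs in Lemma 2.4, Proposition 2.6 and Theorem 2.8, always over subsets of prescribed size.

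In each case we can choose the lines one at a time by the method of conditional expectations. The conditional expectations are sums over the nonzeros of probabilities given by ratios of binomial coefficients, so they can be computed in polynomial time.

We now follow the proof and test each instance of (P1)–(P3) when it is used. One test must fail, since otherwise we reach a contradiction. The construction in Lemma 2.1 turns the failed test into the required bipartitioning. ∎

## 3 Worst-case matrices

### 3.1 A criterion for large volume

Section 2 used only two simple kinds of bipartitioning. In a matrix without a large zero submatrix, every bipartitioning of volume at most $n$ is close to one of these kinds. Write $r_0=\max\{1,\lceil s/2\rceil\}$.

**Lemma 3.1.** *Suppose that, for some positive integer $b$:*

- (C1) *$A$ has no $b\times b$ zero submatrix.*
- (C2) *$w(S)>L$ for every set $S$ of at least $n-2b$ lines.*
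- (C3) *$w(\Gamma(R)\setminus X)>L$ whenever $R$ is a set of rows with $r_0\le|R|<b$ and $X$ is a set of at most $2|R|$ columns. The same holds for the transpose.*

*If $s=0$, suppose also that $\epsilon=0$, that every line has even weight, and that $N\equiv2\pmod4$. Then $V_\epsilon(A)>n-s$.*

*Proof.* Consider a balanced bipartitioning of volume at most $n-s$. Let $R,B$ be its uncut red and blue rows, and $R',B'$ its uncut red and blue columns. Empty lines count as red. These four sets contain at least $n+s$ lines in total.

Call a set small if it has fewer than $b$ elements. The submatrices $R\times B'$ and $B\times R'$ are zero. By (C1), one of $R,B'$ is small and one of $B,R'$ is small.

If $B$ and $B'$ are small, then at least $n-2b$ lines are red, contradicting (C2). The same argument applies if $R$ and $R'$ are small.

After transposing and exchanging colors if necessary, we may therefore assume that $|B|\le|R|<b$. Let $X$ be the set of cut columns. The volume equals $n-|R|-|B|+|X|$, so

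$$|X|+s\le2|R|.$$

If $R\ne\emptyset$, then $|R|\ge r_0$. All columns in $\Gamma(R)\setminus X$ are red, contradicting (C3).

If $R=\emptyset$, then $s=0$ and no column is cut. The number of red nonzeros is then even, whereas perfect balance requires it to equal the odd number $N/2$. ∎

### 3.2 Random arrow matrices

**Definition 3.2.** Let $0\le h\le n/2$ be an integer. The first $h$ rows and the first $h$ columns are *border lines*, and the other lines are *inner lines*. A *border position* is a position in a border line. In the *random arrow matrix* $\mathcal A(h,p,q)$, entries are nonzero independently, with probability $p$ at border positions and $q$ elsewhere.

**Lemma 3.3.** *Any set of at least $n-2b$ lines covers at least $h(n-2b)$ border positions, and at least $n^2-(n+2b)^2/4$ positions in total.*

*Proof.* The uncovered positions form an $i\times j$ submatrix with $i+j\le T$, where $T=n+2b$. This gives the second claim.

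If $i,j\ge h$, the submatrix has at most $ij-(i-h)(j-h)\le h(T-h)$ border positions. If, say, $i<h$, it has at most $i(T-i)\le h(T-h)$ positions altogether. Subtracting from the total of $h(2n-h)$ border positions proves the first claim. ∎

**Lemma 3.4.** *If $M=\mathbb E N\ge n$, then with probability tending to $1$ as $n\to\infty$, every set $S$ of lines of $\mathcal A(h,p,q)$ satisfies $|w(S)-\mathbb E\,w(S)|\le3\sqrt{nM}$.*

*Proof.* A sum $W$ of independent Bernoulli variables with total mean $\mu$ satisfies

$$\Pr(|W-\mu|\ge x)\le2\exp\big(-x^2/(2\mu+2x/3)\big) \tag{4}$$

by [11, Theorems 2.1 and 2.8]. For $x=3\sqrt{nM}\le3M$ and $\mu\le M$, this is at most $2e^{-9n/4}$. Now take a union bound over the $4^n$ sets $S$. ∎

### 3.3 The bound for perfect balance is tight

We choose the densities so that the border columns hold slightly more than half of the nonzeros. A few red rows then force almost all border columns to be red or cut. They also reach enough inner columns to make up for the weight of the columns that can be cut.

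**Proposition 3.5.** *Let $t$ be sufficiently large, let $h$ be an integer with $7nt^{-1/3}\le h\le n/8$, and put $p=\min\{1,24\ell/k\}$. Let $0\le\epsilon\le h/(14n)$, with $\epsilon=0$ if $s=0$. Then $f_\epsilon(n,s)\le2phn$.*

*Proof.* Put $q=ph^2/(4n^2)$ and $b=\lceil h/10\rceil$, so that $q\le p$ and $b\le h/8$. Since $p\ge\ell/k$,

$$ph^3\ge343\,\ell n^2,\qquad qh\ge85\,\ell. \tag{5}$$

If $s\ge\lceil\ln n\rceil$, then $r_0\ge k/4$. Otherwise $k\le2\lceil\ln n\rceil$, which for large $t$ gives $t^2\ge en$, and hence $\ell\ge k/4$ and $p=1$. In both cases,

$$en/r_0\le t^2,\qquad\text{and either } p=1 \text{ or } pr_0\ge6\ell. \tag{6}$$

*Construction.* Draw a matrix from $\mathcal A(h,p,q)$. We then overwrite $2n+5$ *reserved* positions, at most four per line. These are the main diagonal, the first superdiagonal, and

$$(4,1),\ (4,2),\ (5,2),\ (5,3),\ (6,3),\ (6,1).$$

Set the last six entries to zero. The two diagonals form a path through all $2n$ lines. Walking along it, choose each entry so that the line just left has even weight. The final line then has even weight too, because rows and columns count the same nonzeros.

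If now $N\equiv0\pmod4$, make the six listed entries nonzero. This preserves all parities, so the parity conditions of Lemma 3.1 hold.

*Expansion.* We claim that the following three properties and their transposes hold with probability $1-o(1)$ as $t\to\infty$. In proving them we use only unreserved positions.

(a) *There is no $b\times b$ zero submatrix.* We have $b\ge8$ and $en/b\le t$. By (5), the failure probability is at most

$$\binom nb^2(1-q)^{b(b-4)}\le\exp(2b\ell-qb^2/2)\le t^{-b}.$$

(b) *Any $r_0$ rows miss fewer than $h^2/(4n)$ border columns.* Let $u=\lceil h^2/(4n)\rceil$. Then $12k\le u\le n/2$, so $u\ge\max\{8,r_0\}$ and $en/u\le t$. The failure probability is at most

$$\binom n{r_0}\binom nu(1-p)^{r_0(u-4)}.$$

This is zero if $p=1$. Otherwise, by (6), it is at most $\exp(2u\ell-pr_0u/2)\le t^{-u}$.

(c) *For $r_0\le r<b$, any $r$ rows have nonzeros in at least $2rn/h$ inner columns.* Let $g=\lfloor2rn/h\rfloor$, so that $r\le g\le n/4$. If the property fails for $r$, then some $r$ rows are zero in all but $g$ of the inner columns. This involves at least $rn/2$ unreserved positions. By (5) and (6), it has probability at most

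$$\binom nr\binom ng e^{-qrn/2}\le\exp(4g\ell-qrn/2)\le\exp\Big(\frac{rn}{h}\big(8\ell-qh/2\big)\Big)\le t^{-r}.$$

Summing over $r\ge1$ proves the claim.

*Weights.* The expected number $M$ of nonzeros before overwriting satisfies

$$n\le phn\le M\le2phn-\tfrac34ph^2.$$

By Lemma 3.4, we can fix an outcome that satisfies (a)–(c) and their transposes, and in which every $w(S)$ differs from its expectation in $\mathcal A(h,p,q)$ by at most

$$3\sqrt{nM}+2n+5=O\big(n\sqrt{ph}\big)=o(ph^2).$$

The last step uses (5). In particular $N\le2phn$, and

$$L\le\frac N2+\frac{\epsilon N}2+1\le phn-\Big(\frac38-\frac1{14}-o(1)\Big)ph^2.$$

Since $3/8-1/14>1/4$, we obtain

$$w(S)>L\quad\text{whenever } S \text{ covers at least } hn-h^2/4 \text{ border positions}. \tag{7}$$

*The criterion.* Condition (C1) is (a). Condition (C2) follows from Lemma 3.3 and (7), because $b\le h/8$.

For (C3), let $|R|=r$. By (b) and (c), the number of border positions in the columns $\Gamma(R)$ is at least

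$$n\Big(h-\frac{h^2}{4n}\Big)+h\cdot\frac{2rn}{h}=hn-\frac{h^2}4+2rn.$$

Removing at most $2r$ columns loses at most $2rn$ positions, so (7) applies. Lemma 3.1 completes the proof. ∎

Combining this with Section 2 settles the perfectly balanced case.

**Theorem 3.6.** *For large $n$, uniformly over $0\le s\le n/2$,*

$$f_0(n,s)=\Theta\big(nt^{2/3}\ln t\big),\qquad t=\frac{n}{s+\lceil\ln n\rceil}.$$

*In particular, the sparsest $n\times n$ matrices with $V_0(A)=n+1$ have $\Theta(n^{5/3}(\ln n)^{1/3})$ nonzeros.*

*Proof.* The lower bound is Theorem 2.8. For $t$ at least a large constant $t_0$, Proposition 3.5 with $h=\lceil7nt^{-1/3}\rceil$ gives

$$f_0(n,s)\le48\,\ell hn/k=O(nt^{2/3}\ell).$$

If $t<t_0$, decrease $s$ until $t_0\le t\le2t_0$. Monotonicity then gives $f_0(n,s)=O(n)$ for the original $s$. This suffices, because $t\ge3/2$ for large $n$. ∎

**Corollary 3.7.** *There is a constant $c>0$ such that, for large $n$ and $2\le d\le cn^{2/3}(\ln n)^{1/3}$, the maximum of $V_0(A)$ over $n\times n$ matrices with at most $dn$ nonzeros is*

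$$n-\Theta\big(n(\ln d/d)^{3/2}\big).$$

*Proof.* Let $\varphi(t)=t^{2/3}\ln t$ and $\tau=(d/\ln d)^{3/2}$. Then $\varphi(\tau)=\Theta(d)$, and $\varphi(\lambda t)\ge\lambda^{2/3}\varphi(t)$ for $\lambda,t\ge1$. By Theorem 3.6, there is a constant $K\ge2$ such that $f_0(n,s)>dn$ if $t\ge K\tau$, and $f_0(n,s)\le dn$ if $t\le\tau/K$.

For small enough $c$ we have $n/(K\tau)\ge2\lceil\ln n\rceil$, so the first statement applies to $s=\lfloor n/(2K\tau)\rfloor$. The second applies to $s=\lceil Kn/\tau\rceil$ unless this exceeds $n/2$, in which case every saving is trivially $O(n/\tau)$. ∎

### 3.4 A fixed imbalance has a density threshold

We restrict attention to $\epsilon<1/2$, for the following reason. Let $a=\lceil n\sqrt{(1-\epsilon)/2}\,\rceil$. By averaging, some $a\times a$ submatrix holds at least $(1-\epsilon)N/2$ nonzeros, and hence at least $N-L$. Taking all blue nonzeros from this submatrix gives volume at most $2a$. For fixed $\epsilon>1/2$ and large $n$, this is below $n$ for every matrix.

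**Proposition 3.8.** *For fixed $0<\epsilon<1/2$, large $n$ and $1\le s\le n/2$, we have $f_\epsilon(n,s)=\Theta(n^2/s)$, with constants depending only on $\epsilon$.*

*Proof.* The lower bound is Proposition 2.3. For the upper bound, put $\delta=(1-2\epsilon)/20$. By monotonicity, it suffices to treat $s\le\delta n/3$.

Use a random matrix with $h=0$ and $q=\min\{1,4/(\delta s)\}$, and let $b=\lceil\delta n\rceil$ and $M=qn^2$. The error in Lemma 3.4 is at most $\delta M$. Thus $N=O(n^2/s)$ and

$$L\le\big((1+\epsilon)/2+\delta\big)M=(3/4-4\delta)M.$$

The probability of an $r_0\times b$ or $b\times r_0$ zero submatrix is at most $2\cdot4^n(1-q)^{r_0b}\le2\cdot4^ne^{-2n}$, so we may assume there is none. This gives (C1), and it shows that each set in (C3) contains at least $n-3b$ parallel lines.

Together with Lemma 3.3, it follows that all sets in (C2) and (C3) cover at least $(3/4-2\delta)n^2$ positions. Their weights are therefore at least $(3/4-3\delta)M>L$, and Lemma 3.1 applies. ∎

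For $s=1$ we can determine the constant.

**Theorem 3.9.** *For fixed $0<\epsilon<1/2$,*

$$\lim_{n\to\infty}\frac{f_\epsilon(n,1)}{n^2}=\min\Big\{\frac{4\epsilon}{(1+\epsilon)^2},\ \frac{1+\epsilon}2\Big\}.$$

*The first term is the minimum exactly when $\epsilon\le\sqrt5-2$.*

*Proof.* The last statement follows from $(1+\epsilon)^3-8\epsilon=(1-\epsilon)(1-4\epsilon-\epsilon^2)$.

$(\ge)$ Suppose that $V_\epsilon(A)\ge n$, and write $N=\rho n^2$. Proposition 2.3 gives $\rho>\epsilon/16$, so $2L-N\ge n$ for large $n$.

Let $\xi n$ be the smallest weight of a line. After transposing, we may assume it is attained by a row. By (P3), the $\xi n$ columns meeting this row have weight greater than $(1+\epsilon)N/2$. Each of the other columns has weight at least $\xi n$. Hence

$$\frac{(1+\epsilon)\rho}2\le\xi\le\rho,\qquad \xi(1-\xi)<\frac{(1-\epsilon)\rho}2.$$

By concavity, the last inequality also holds at one of the endpoints of the interval for $\xi$. At the left endpoint it gives $\rho>4\epsilon/(1+\epsilon)^2$. At the right endpoint it gives $\rho>(1+\epsilon)/2$.

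$(\le)$ We give two constructions, both with $b=\lceil\sqrt n\,\rceil$ and with all probabilities at least $n^{-1/4}$. In both, (C1) fails with probability at most $n^{2b}\exp(-n^{-1/4}b^2)=o(1)$.

First let $\epsilon\le\sqrt5-2$. Fix $\gamma$ with $2\epsilon/(1+\epsilon)<\gamma<1/2$, and take $\mathcal A(h,1,n^{-1/4})$ with $h=\lfloor\gamma n\rfloor$. By Lemma 3.4, $N=(2\gamma-\gamma^2+o(1))n^2$.

The sets in (C2) have weight at least $h(n-2b)$, and those in (C3) have weight at least $(h-2b)n$. Both quantities equal $(\gamma-o(1))n^2$. They exceed $L$ because $(1+\epsilon)(1-\gamma/2)<1$. Lemma 3.1 gives $V_\epsilon(A)\ge n$. As $\gamma$ decreases to $2\epsilon/(1+\epsilon)$, the density $2\gamma-\gamma^2$ tends to $4\epsilon/(1+\epsilon)^2$.

For the remaining values of $\epsilon$, take $h=0$ and fix $q$ with $(1+\epsilon)/2<q<1$. By (4), every line has weight $(q+o(1))n$ with high probability. Thus $L=(q(1+\epsilon)/2+o(1))n^2$.

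The sets in (C3) have weight at least $(q^2-o(1))n^2$. By Lemmas 3.3 and 3.4, those in (C2) have weight at least $(3q/4-o(1))n^2$. Both exceed $L$, so again $V_\epsilon(A)\ge n$. Now let $q$ decrease to $(1+\epsilon)/2$. ∎

We can also locate the transition between perfect balance and fixed imbalance.

**Corollary 3.10.** *For large $n$, uniformly over $0\le\epsilon\le1/3$,*

$$f_\epsilon(n,1)=\Theta\big(n^{5/3}(\ln n)^{1/3}+\epsilon n^2\big).$$

*Proof.* Theorem 2.8, monotonicity and Proposition 2.3 give the lower bound. For $\epsilon\le1/120$, apply Proposition 3.5 with $h=\lceil\max\{7nt^{-1/3},14\epsilon n\}\rceil$. For larger $\epsilon$, Theorem 3.9 gives $f_\epsilon(n,1)\le f_{1/3}(n,1)\le n^2$. ∎

## 4 Conclusions and future work

We have determined, up to constant factors, how much sparsity alone guarantees when bipartitioning a large square matrix. Consider an average of $d\ge2$ nonzeros per row, in the range of Corollary 3.7. A fixed imbalance $0<\epsilon<1/2$ guarantees a saving of order $n/d$ over the trivial bound, whereas perfect balance guarantees only order $n(\ln d/d)^{3/2}$. For the sparsest matrices of volume at least $n$, the imbalance starts to matter at $\epsilon$ of order $(\ln n/n)^{1/3}$.

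These are asymptotic worst-case results. Apart from Theorem 3.9, we have not optimized the constants, and we have not tested the algorithm of Section 2.4 as a source of initial upper bounds for an exact solver.

Three questions remain. The first is the leading constant in Corollary 3.7. The second is to find explicit matrices that match our random ones. The third is the extension to rectangular matrices and to more than two processors. Lemma 2.4 relies on the matrix being square, so the exponents may change for other shapes.
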